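\documentclass[12pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\Lg}{\mathsf L}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Risk}{\operatorname{Risk}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Spiked Cumulant Tensors Below the Conjectured Detection Threshold:
Efficient Estimation and Its Conditionally Exact Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

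\begin{document}
\maketitle

\begin{abstract}
We consider estimating the order-$d$ cumulant tensor, $d\ge3$, in spectral norm from $n=p^{\alpha+o(1)}$ observations in $\R^p$. The distribution is standard Gaussian except along one unknown direction, where its density is perturbed by a known bounded profile that first affects the $d$-th moment. Detecting the perturbation in polynomial time is conjectured to require $\alpha\ge d/2$. We show that, if the perturbation is either absent or of known constant strength, a polynomial-time estimator is consistent as soon as $\alpha>\alpha_d^*$. Here $\alpha_d^*=(d+1)/3$, except that $\alpha_d^*=(4d+5)/12$ for $d=7,10,13,\ldots$. Assuming the hardness of detection, this exponent is optimal. More generally, for any set of possible strengths in $[0,1]$ that contains zero, and every $\alpha\in(1,d/2)$ outside a discrete set, we determine under the same assumption the exact limiting minimax risk of polynomial-time estimators. It is the value of an explicit polynomial approximation problem, and it can jump infinitely often as $\alpha$ increases to $d/2$. The lower bound comes from a reduction that never evaluates the NP-hard loss.
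\end{abstract}

\section{Introduction}

Cumulants of order three and higher measure departures from Gaussianity. An estimate of the cumulant tensor $\cK_d$ that is accurate in spectral norm is accurate for all one-dimensional projections at once. Tang, Han and Zhang \cite{THZ} showed that $n\gg p$ sub-Gaussian observations suffice for consistent estimation, while the sample cumulant tensor needs $n\gg p^{d/2}$. Under a low-degree conjecture, $d/2$ is also the exponent at which a cumulant of constant size becomes efficiently detectable.

They further observed that an efficient estimator need not yield an efficient test, because the spectral norm is NP-hard to compute \cite{HL}. This led them to a \emph{reverse detection--estimation gap}: for $p^{d/2}\ll n\ll p^{d-1}$, the error of the sample tensor is smaller than a vanishing signal that is conjecturally undetectable. They left estimation below $p^{d/2}$ open, and noted that existing lower-bound methods do not apply to such a loss.

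We study the region below $p^{d/2}$ in the type of model that makes detection hard. Let $Q=N(0,I_p)$, let $H_j$ be the probabilists' Hermite polynomials, and fix a measurable $h:\R\to[-1,B]$ with
\[
b_j:=\E_{g\sim N(0,1)}[h(g)H_j(g)],\qquad b_0=\cdots=b_{d-1}=0,\qquad b_d\ne0 .
\]
For a unit vector $u$ and a strength $\theta\in[0,1]$, define $P_{u,\theta}$ by
\begin{equation}\label{eq:model}
\frac{dP_{u,\theta}}{dQ}(x)=1+\theta\,h(\langle u,x\rangle),
\qquad\text{so that}\qquad
\cK_d(P_{u,\theta})=\theta\, b_d\,u^{\otimes d}.
\end{equation}
The direction $u$ is an arbitrary unknown unit vector. The strength lies in a fixed known set $\Theta\subseteq[0,1]$ with $0\in\Theta$. For a particular $h$, the null and the fixed-signal alternatives of \cite[Section 4.2]{THZ} are the cases $\theta=0$ and $\theta=1$.

\emph{How well can $\cK_d$ be estimated in polynomial time when its presence cannot be detected in polynomial time?} We answer this question exactly, assuming the hardness of detection.

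\paragraph{Overview of contributions.}
Throughout, $d$, $h$ and $\Theta$ are fixed, and $n=p^{\alpha+o(1)}$ with $1<\alpha<d/2$. The upper bounds are unconditional. The lower bounds use Assumption~\ref{ass}, which says that detection is hard for every exponent below $d/2$.

\smallskip\noindent\textbf{(i) A polynomial reverse gap at constant signal.}
For $\Theta=\{0,1\}$, the threshold exponent for consistent polynomial-time estimation is
\begin{equation}\label{eq:star}
\alpha_d^*=\begin{cases}(4d+5)/12,& d\equiv1 \pmod 3\text{ and }d\ge7,\\ (d+1)/3,&\text{otherwise}\end{cases}
\end{equation}
(Theorem~\ref{thm:known}). The exponent is $4/3$ for skewness and $5/3$ for kurtosis, against $3/2$ and $2$ for detection.

\smallskip\noindent\textbf{(ii) The exact limiting risk.}
For general $\Theta$, and $\alpha$ outside a discrete set, the limiting polynomial-time minimax risk equals the error of the best uniform approximation of $b_d\theta t^d$ by an explicit finite list of monomials $\theta^kt^m$ (Theorem~\ref{thm:main}). For $d=3$ and $\Theta=[0,1]$, the risk divided by $|b_3|$ takes the values $1,\frac13,\frac15,\ldots$, with jumps at $\alpha=\frac43,\frac75,\frac{10}7,\ldots$. For finite $\Theta$, the threshold for consistency depends on $\Theta$ only through its cardinality.

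\smallskip\noindent\textbf{(iii) A reduction for a loss that is hard to compute.}
Hardness of detection forces the mean of an efficient estimator, after symmetrization and along a subsequence, to be close to a polynomial of bounded degree in $\theta$ (Proposition~\ref{prop:trunc}). This step does not involve the loss. The loss enters afterwards, through its dual norm, and determines which coefficients can be nonzero.

\medskip
For $\Theta=\{0,1\}$, consistent estimation is statistically possible for all $\alpha>1$ by \cite[Theorem 6]{THZ}. Under Assumption~\ref{ass}, the computational picture is as follows.
\begin{enumerate}
\item For $1<\alpha<\alpha_d^*$, estimation and detection are both hard.
\item For $\alpha_d^*<\alpha<d/2$, estimation is easy and detection is hard.
\item For $\alpha>d/2$, both are easy \cite{THZ}.
\end{enumerate}
In the second regime the estimate is close to a rank-one tensor in spectral norm but is not itself of rank one, so $u$ cannot simply be read off. This regime is compatible with \cite[Conjecture 2]{THZ}, which concerns uniform consistency over all sub-Gaussian laws. Indeed, our risk formula is positive for all $\alpha<d/2$ when $\Theta$ is infinite.

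Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:main} states the results. Sections~\ref{sec:open} and~\ref{sec:disc} contain open problems and a discussion. The proofs are in Appendix~\ref{app}.

\subsection{Related Work}

\paragraph{Reverse gaps and moment tensors}
The closest work is \cite{THZ}. Its sequel \cite{THZ2} uses reverse gaps to obtain hardness of norm approximation. The spectral error of sample moment tensors is determined in \cite{ACS}. For exactly Gaussian data, Isserlis's formula gives a better estimator \cite{ACS2}.

\paragraph{Non-Gaussian component analysis}
Model \eqref{eq:model} is a moment-matched instance of this problem. Statistical query \cite{DKS} and sum-of-squares \cite{DKPP} lower bounds give evidence that detection is hard in such models.

\paragraph{Lower bounds for estimation}
Schramm and Wein \cite{SW} bound the mean squared error of low-degree estimators. Hardness of recovery is deduced from hardness of testing in \cite{BB,DHSS,Li}, for losses that can be evaluated. Our Lemma~\ref{lem:amp} is related in spirit to the algorithmic contiguity of \cite{Li}. Its proof uses the tensorization argument familiar from reverse hypercontractivity \cite{MOS}. The damping of high-order terms by subsampling goes back to Hoeffding \cite{Ho}, and the use of a complex noise parameter to control them in $L^q$ is in the spirit of \cite{Pi}. The dual tensors in Appendix~\ref{app:coef} are pseudo-calibrated moments in the sense of \cite{BHK}. Polynomial approximation also governs the statistical risk for nonsmooth functionals \cite{CL}, by a different mechanism.

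\paragraph{Tensor networks}
Contractions of the data along a graph are a standard source of algorithms \cite{MW,KMW}, and their norms as \emph{matrices} are well understood \cite{AMP}. We need their tensor spectral norms, which can be polynomially smaller. We bound these by combining a sparse decomposition of the kind used in \cite{ALPT} with a moment bound along a path in the graph.

\section{Preliminaries and Notation}\label{sec:prelim}

\paragraph{Notation}
For a tensor $\cT$, let $\|\cT\|$ be the supremum of $\langle\cT,v_1\otimes v_2\otimes\cdots\rangle$ over unit vectors. Let $\|\cT\|_*$ be the dual (nuclear) norm and $\|\cT\|_F$ the Frobenius norm. If $\cT$ has order $j\ge1$, summing over its fibers gives $\|\cT\|_*\le p^{(j-1)/2}\|\cT\|_F$. We write $\Sym$ for the average over permutations of the modes. For $m\equiv d\pmod2$ put $\cE_m(u)=\Sym(u^{\otimes m}\otimes I_p^{\otimes(d-m)/2})$. The spectral norm of a symmetric tensor is the largest absolute value of its form on the sphere \cite{Ba}. Hence, for $p\ge2$,
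\begin{equation}\label{eq:banach}
\Big\|\sum_mc_m\cE_m(u)\Big\|=\sup_{|t|\le1}\Big|\sum_mc_mt^m\Big| .
\end{equation}
Constants $C,c,\delta>0$ do not depend on $p$, $u$ or $\theta$. The symbol $\Lg$ denotes a factor $(\log p)^C$ that may change from line to line. A sequence is \emph{negligible} if it is $O(p^{-C})$ for every $C$. We always take $p$ large.

\paragraph{Hermite tensors}
Define symmetric tensors $\cH_j(x)$ by $e^{\langle v,x\rangle-\|v\|_2^2/2}=\sum_j\langle\cH_j(x),v^{\otimes j}\rangle/j!$. Under $P_{u,\theta}$ we have $\E\cH_j(X)=\theta b_ju^{\otimes j}$ for $j\ge1$. If $G_1,\ldots,G_j\sim Q$ are independent and $\bar G=j^{-1/2}\sum_lG_l$, comparing generating functions gives
\begin{equation}\label{eq:decouple}
\cH_j(\bar G)=j^{j/2}\,\E[G_1\otimes\cdots\otimes G_j\mid\bar G].
\end{equation}

\paragraph{Risk and computation}
The sample size $n=n_p$ is computable in time polynomial in $p$, and $\log n/\log p\to\alpha$. Algorithms may use real arithmetic and draw uniform and Gaussian variables. The risk is
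\[
\Risk_p(\widehat\cK)=\sup_{\theta\in\Theta}\ \sup_{\|u\|_2=1}\ \E_{P_{u,\theta}^{\otimes n}}\big\|\widehat\cK-\theta b_du^{\otimes d}\big\| .
\]
An estimator is \emph{consistent} if its risk tends to zero.

\begin{assumption}[Hardness of detection]\label{ass}
For every $\eta>0$, no randomized polynomial-time test $\phi$ that uses $N\le p^{d/2-\eta}$ observations satisfies
$Q^{\otimes N}(\phi=1)+\sup_uP_{u,1}^{\otimes N}(\phi=0)\to0$.
\end{assumption}

For the profile of \cite[Section 4.2]{THZ} with any fixed signal parameter, Assumption~\ref{ass} follows from Conjecture~1 of that paper, by its Corollary~1.

\section{Computational Limits}\label{sec:main}

\subsection{The Limiting Risk}

Let $k\ge1$ and $0\le m\le d$ with $m\equiv d\pmod2$. Let $e_{k,m}$ be the least integer $e$ such that $2e+m$ is a sum of $k$ indices $j$ with $b_j\ne0$, repetitions allowed. Explicitly,
\[
e_{k,m}=(kd+\Delta_k-m)/2 .
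\]
Here $\Delta_k=0$ if $d$ is even or $k$ is odd. Otherwise $\Delta_k=d'-d$, where $d'$ is the least even index with $b_{d'}\ne0$, or $\infty$ if there is none. Write $m=\ell_1+\cdots+\ell_k$ with integers $\ell_1\ge\cdots\ge\ell_k\ge0$ that differ by at most one, and set
\begin{equation}\label{eq:alpha}
\alpha_{k,m}=\max_{0\le s\le k}\frac{e_{k,m}+\min\{\ell_1+\cdots+\ell_s+1,\ m\}}{k+s}.
\end{equation}
The term $s=0$ shows that $\alpha_{k,m}\ge d/2$ if $m\le2$, and that in all cases
\begin{equation}\label{eq:s0}
\alpha_{k,m}\ge\frac d2-\frac{d-2}{2k}.
\end{equation}
Thus only finitely many $\alpha_{k,m}$ lie below any $\alpha<d/2$.

Let $\mathcal P_\alpha$ be the span of the monomials $\theta^kt^m$ with $\alpha_{k,m}<\alpha$, together with the constants if $d$ is even. Define
\[
\rho(\alpha,\Theta)=|b_d|\,\min_{g\in\mathcal P_\alpha}\ \sup_{\theta\in\Theta,\ |t|\le1}\big|\theta t^d-g(\theta,t)\big| .
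\]
Its right limit $\rho(\alpha+,\Theta)$ is obtained by also allowing $\alpha_{k,m}=\alpha$.

\begin{theorem}[Limiting polynomial-time risk]\label{thm:main}
Fix $d\ge3$, a profile $h$ as in \eqref{eq:model}, a set $\Theta\subseteq[0,1]$ containing $0$, and $\alpha\in(1,d/2)$.
\begin{enumerate}
\item[(a)] Some polynomial-time estimator has $\limsup_p\Risk_p\le\rho(\alpha,\Theta)$.
\item[(b)] Under Assumption~\ref{ass}, every polynomial-time estimator has $\limsup_p\Risk_p\ge\rho(\alpha+,\Theta)$.
\end{enumerate}
The two bounds coincide unless $\alpha$ is one of the numbers $\alpha_{k,m}$.
\end{theorem}

\subsection{A Polynomial Reverse Gap}

\begin{theorem}[Known signal strength]\label{thm:known}
Let $\Theta=\{0,1\}$, and let $\alpha_d^*$ be given by \eqref{eq:star}. If $\alpha_d^*<\alpha<d/2$, there is a consistent polynomial-time estimator. If $1<\alpha<\alpha_d^*$ and Assumption~\ref{ass} holds, every polynomial-time estimator has $\limsup_p\Risk_p\ge2^{1-d}|b_d|$.
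\end{theorem}

Uncertainty about the strength moves the threshold toward $d/2$.

\begin{corollary}[Unknown signal strength]\label{cor}
Let $1<\alpha<d/2$.
\begin{enumerate}
\item[(a)] If $\Theta$ has $r\in\{1,2,\ldots,\infty\}$ nonzero elements, then $\rho(\alpha,\Theta)=0$ if and only if $\alpha_{k,d}<\alpha$ for at least $r$ values of $k$. For $d=3$ and finite $r$, this means $\alpha>\frac32-\frac1{4r+2}$.
\item[(b)] If $d=3$, then $\rho(\alpha,[0,1])=|b_3|/K$, where $K$ is the largest odd integer less than $1/(3-2\alpha)$.
\end{enumerate}
\end{corollary}

\subsection{Computationally Efficient Estimator}

A \emph{diagram} $\Gamma$ is a finite set of vertices with half-edges attached to them. Some half-edges are matched into edges, with loops and parallel edges allowed. The others are called \emph{legs}. The degree of a vertex counts all its half-edges.

Let $\Gamma$ have $m$ legs and vertices of degrees $d_1,\ldots,d_k$, with all $b_{d_a}\ne0$. Split the sample into $k$ batches of size $\lfloor n/k\rfloor$, and let $\cS_a$ be the average of $\cH_{d_a}(X_i)$ over batch $a$. Place $\cS_a/b_{d_a}$ at vertex $a$ and contract along the edges. The result $\widehat\cU_\Gamma$ is computable in polynomial time and has mean $\theta^ku^{\otimes m}$.

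\begin{proposition}[Estimating one monomial]\label{prop:mono}
If $\alpha_{k,m}<\alpha<d/2$ and $\alpha>1$, there is such a diagram $\Gamma$, with $k$ vertices and $m$ legs, for which
\[
\sup_{u}\ \sup_{\theta\in[0,1]}\E\big\|\widehat\cU_\Gamma-\theta^ku^{\otimes m}\big\|\le p^{-\delta}.
\]
\end{proposition}

For $d=3$ and $d=4$, the estimators in Theorem~\ref{thm:known} are the symmetrizations of
\[
b_3^{-2}\sum_{x,y,z}(\cS_1)_{ixy}(\cS_2)_{jyz}(\cS_3)_{lzx}
\qquad\text{and}\qquad
b_4^{-1}\sum_{x,y}(\cS_1)_{ii'xy}(\cS_2)_{jj'xy}.
\]
The sample tensor fails because a test vector can point along a single observation. Contraction reduces the influence of individual observations, at the price of more noise in each entry. In \eqref{eq:alpha}, the term $s=0$ accounts for this noise, and the term $s\ge1$ accounts for test vectors aligned with $s$ observations.

\subsection{Computational Estimation Lower Bound}

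For an estimator, let $\cF(x_1,\ldots,x_n)$ be the mean of its output over its internal randomness. Call the estimator \emph{regular} if its output is a symmetric tensor of Frobenius norm at most $p^d$, and $\cF$ is symmetric in its arguments and orthogonally equivariant. Its mean under $P_{u,\theta}^{\otimes n}$ is
\[
\Phi_u(\theta)=\sum_{k=0}^n\theta^k\Phi_{u,k},\qquad
\Phi_{u,k}=\binom nk\,\E_{Q^{\otimes n}}\Big[\cF\prod_{i\le k}h(\langle u,X_i\rangle)\Big].
\]

\begin{proposition}[Efficient estimators have low-degree means]\label{prop:trunc}
Let $\alpha<d/2$ and suppose Assumption~\ref{ass} holds. There is an integer $J=J(d,\alpha)$ such that every regular polynomial-time estimator satisfies
\[
\liminf_{p\to\infty}\ \sup_u\sup_{\theta\in[0,1]}\Big\|\Phi_u(\theta)-\sum_{k\le J}\theta^k\Phi_{u,k}\Big\|_F=0 .
\]
\end{proposition}

To read off the coefficient of $t^m$, let $\Pi_1,\ldots,\Pi_d$ be the projections onto disjoint blocks of $\lfloor p/(2d)\rfloor$ coordinates that avoid the first $d$ coordinates. With $\mathbf e_j$ the standard basis vectors and $u$ uniform on the sphere, put
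\[
\Psi_m(u)=\Pi_1u\otimes\cdots\otimes\Pi_mu\otimes\mathbf e_1^{\otimes2}\otimes\cdots\otimes\mathbf e_{(d-m)/2}^{\otimes2},
\qquad a_{k,m}=\E_u\langle\Phi_{u,k},\Psi_m(u)\rangle .
\]

\begin{proposition}[Vanishing coefficients]\label{prop:coef}
Suppose a regular estimator has $\E_{Q^{\otimes n}}\|\cF\|=O(1)$. Then $a_{k,m}\to0$ for all fixed $k\ge1$ and $m$ with $\alpha_{k,m}>\alpha$.
\end{proposition}

Proposition~\ref{prop:coef} holds regardless of running time. An inefficient estimator can escape the lower bound only by violating the conclusion of Proposition~\ref{prop:trunc}.

\section{Open Problems}\label{sec:open}

Theorem~\ref{thm:main} does not determine the risk at the exponents $\alpha_{k,m}$, or when $n=p^{d/2-o(1)}$. Its lower bound uses accuracy under the Gaussian law, and we do not know the answer when $0\notin\Theta$. It would also be interesting to find the corresponding exponents for tensors of growing rank, as in independent component analysis with identically distributed sources.

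\section{Discussion}\label{sec:disc}

Under the hardness of detection, model \eqref{eq:model} with a known signal strength has different thresholds for efficient estimation and efficient detection. Their exponents are about $d/3$ and $d/2$. The reverse gap of \cite{THZ} therefore appears already at constant signal, and in the sample size needed for consistency. Between the two thresholds, an efficient procedure can estimate certain powers $\theta^ku^{\otimes d}$ with $k\ge2$ uniformly over $\theta\in[0,1]$, but not the first power. Prior knowledge of $\theta$ helps to the extent that it allows the missing monomial to be replaced by the available ones.

\appendix
\section{Proofs}\label{app}

We use symmetrization and the contraction principle without further comment. We also use hypercontractivity in the following form \cite[Chapter 3]{dG}. If $Y$ is a polynomial of degree $D$ in independent Gaussians and random signs, with values in a normed space, then $(\E\|Y\|^q)^{1/q}\le C_Dq^{D/2}\,\E\|Y\|$ for $q\ge1$.

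\subsection{Norms of Gaussian Diagram Tensors}

Let $\Gamma$ be a fixed diagram with vertex set $V$, and with $k$ vertices, $e$ edges and $m$ legs. Take independent vectors $G_{\kappa,i}\sim Q$ and signs $\varepsilon_{a,i}$, indexed by half-edges $\kappa$, vertices $a$ and $i\in[n]$. For $\mathbf i\in[n]^V$ write $G_\kappa(\mathbf i)=G_{\kappa,i_a}$, where $a$ is the vertex of $\kappa$. Define
\[
\cT_\Gamma=\sum_{\mathbf i\in[n]^V}\ \prod_{a\in V}\varepsilon_{a,i_a}\prod_{\text{edges }\{\kappa,\kappa'\}}\langle G_\kappa(\mathbf i),G_{\kappa'}(\mathbf i)\rangle\bigotimes_{\text{legs }\kappa}G_\kappa(\mathbf i).
\]
The summands are orthogonal, so $\E\|\cT_\Gamma\|_F^2=n^kp^{e+m}$. For $S\subseteq V$, let $\ell(S)$ be the number of legs at $S$, and put
\[
c(S)=\min\{\ell(S)+1,\ m\}.
\]
A \emph{terminal} is a vertex with at least one leg. Paths and cycles do not repeat vertices.

\begin{lemma}[Nuclear norm]\label{lem:nuc}
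For every $S\subseteq V$, we have $\E\|\cT_\Gamma\|_*\le p^{e+m}\big(n^{k+|S|}p^{-e-c(S)}\big)^{1/2}$.
\end{lemma}

\begin{proof}
Fix the indices at $S$, in one of $n^{|S|}$ ways. The corresponding partial sum has expected squared Frobenius norm $n^{k-|S|}p^{e+m}$. It is the tensor product of $\ell(S)$ vectors and one tensor of order $m-\ell(S)$. Its nuclear norm is therefore at most $p^{(m-c(S))/2}$ times its Frobenius norm. Add these bounds.
\end{proof}

\begin{lemma}[Spectral norm]\label{lem:spec}
Let $p\le n\le p^C$, let $\Gamma$ be connected with $r$ terminals, and put $\Lambda=\max_{S\subseteq V}n^{k-|S|}p^{e+c(S)}$. Then
\[
\E\|\cT_\Gamma\|\le\Lg\,\big(\Lambda\,p^{(r-2)_+}\big)^{1/2}.
\]
The factor $p^{(r-2)_+}$ can be omitted in each of the following cases:
\begin{enumerate}
\item[(a)] $r=3$ and the terminals lie on a common cycle;
\item[(b)] $r=m=4$, $n\ge p^{3/2}$, and any two terminals are the ends of a path through all four.
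\end{enumerate}
\end{lemma}

\begin{proof}
If $r=0$, use the second moment. Let $r\ge1$. Since $\E\|\cT_\Gamma\|_F^2$ is polynomial in $p$, we may discard events of negligible probability.

\smallskip\noindent\textbf{Step 1: Decomposing the test vectors.}
For vectors $x_a\in\R^n$, with $x_a=(1,\ldots,1)$ at non-terminals, let
\[
Z(x)=\sum_{\mathbf i}\prod_a\varepsilon_{a,i_a}x_{a,i_a}\prod_{\{\kappa,\kappa'\}}\langle G_\kappa(\mathbf i),G_{\kappa'}(\mathbf i)\rangle .
\]
Let $(v_\kappa)$ range over a product of $1/(2m)$-nets of the sphere, of total size at most $\exp(Cp)$. Then $\|\cT_\Gamma\|\le2\max|Z(\xi)|$, where $\xi_{a,i}=\prod_{\text{legs }\kappa\text{ at }a}\langle v_\kappa,G_{\kappa,i}\rangle$.

By a union bound, outside a negligible event, any $s$ of the vectors $G_{\kappa,1},\ldots,G_{\kappa,n}$ form a matrix of norm at most $\Lg\sqrt{p+s}$, for all $s$ and all legs $\kappa$. Hence the $s$-th largest of the numbers $|\xi_{a,i}|$ is at most $\Lg(1+p/s)^{\ell(a)/2}$. Condition on leg vectors with this property.

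Sort the entries of $\xi_a$ by size. Split $\xi_a$ into the blocks of ranks $s,\ldots,2s-1$, for powers of two $s\le p$, and a remainder. Each of these $O(\log p)$ pieces lies in the convex hull of a finite set $\mathcal X_a$, to which we assign a \emph{level} $s_a$:
\begin{itemize}
\item for a block, $s_a=s$, and $\mathcal X_a$ consists of the vectors with at most $s$ nonzero entries, each equal to $\pm\Lg(p/s)^{\ell(a)/2}$;
\item for the remainder, $s_a=p$, and $\mathcal X_a$ consists of the remainders arising from the net. Their entries are at most $\Lg$ in absolute value.
\end{itemize}
In both cases $\log|\mathcal X_a|\le\Lg s_a$. Since $n\ge p$, the quantity $w_a=\max_{x\in\mathcal X_a}(\|x\|_2^2+s_a\|x\|_\infty^2)$ satisfies
\begin{equation}\label{eq:w}
w_a\le\Lg\,(n+p^{\ell(a)}),\qquad s_aw_a\le\Lg\,(pn+p^{\ell(a)}).
\end{equation}
By multilinearity it suffices to fix one such set for each terminal, and to bound $\E\max|Z(x)|$ over their product. Let $a_*$ be a terminal of the highest level $s_*$. Take an even integer $q\le\Lg s_*$ that exceeds the logarithm of the size of this product. Then $\E\max|Z(x)|\le3\max\|Z(x)\|_{L^q}$, also under further conditioning.

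\smallskip\noindent\textbf{Step 2: A moment bound along paths.}
Choose vertex-disjoint paths that cover the terminals, where a single vertex counts as a path. Suppose they have $k'$ vertices and $e'$ edges in total. Sum the factors belonging to the remaining vertices and edges over the indices of the remaining vertices. This gives a coefficient $\omega$ for each choice of indices on the paths. It does not depend on $x$ and has second moment $n^{k-k'}p^{e-e'}$. By hypercontractivity, all coefficients satisfy $|\omega|^2\le\Lg n^{k-k'}p^{e-e'}$ outside a negligible event. Condition on them.

Now $Z(x)$ is a polynomial in the independent symmetric variables on the paths. Its even moments can only increase when its coefficients are replaced by upper bounds on their absolute values. So $\|Z(x)\|_{L^q}$ is at most $\max|\omega|$ times the product of the $L^q$ norms of the analogous sums for the separate paths.

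For a single vertex $a$, this norm is at most $\min\{\sqrt q\|x_a\|_2,\|x_a\|_1\}$. For a path $a_1,\ldots,a_j$ with $j\ge2$, sum over the indices in order. Each partial sum is a conditionally isotropic Gaussian vector. The total therefore has the law of
\[
g\,\|x_{a_1}\|_2\|x_{a_j}\|_2\prod_{1<l<j}\Big(\sum_ix_{a_l,i}^2g_{l,i}^2\Big)^{1/2}\prod_{l<j}\|G_l\|_2 ,
\]
with independent $g,g_{l,i}\sim N(0,1)$ and $G_l\sim Q$. Its $L^q$ norm is at most
\[
\Lg\sqrt{s_*}\;p^{(j-1)/2}\|x_{a_1}\|_2\|x_{a_j}\|_2\prod_{1<l<j}\big(\|x_{a_l}\|_2+\sqrt{s_*}\|x_{a_l}\|_\infty\big).
\]
A non-terminal contributes at most $2\sqrt n$ here. With $\pi$ paths we obtain
\begin{equation}\label{eq:paths}
\|Z(x)\|_{L^q}^2\le\Lg\,n^{k-r}p^e\,s_*^{\pi}\prod_{\text{terminals }a}w_a',
\end{equation}
where $w_a'=\|x_a\|_2^2+s_*\|x_a\|_\infty^2$ if $a$ is interior to its path, and $w_a'=\|x_a\|_2^2$ otherwise.

\smallskip\noindent\textbf{Step 3: Choosing the paths.}
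Suppose that one path covers the terminals, and that no terminal other than $a_*$ is interior. Then $w_a'\le w_a$ for all $a$. By \eqref{eq:w}, the right side of \eqref{eq:paths} is at most
\[
\Lg\,n^{k-r}p^e\,(pn+p^{\ell(a_*)})\prod_{a\ne a_*}(n+p^{\ell(a)})\le\Lg\Lambda ,
\]
as one sees by expanding the product. Such a path exists if $r\le2$ and in case (a).

In general, take a path between two terminals. Each other terminal is either interior to it, in which case $w_a'\le pw_a$, or is made a path of its own, which costs a factor $s_*\le p$. This gives the factor $p^{r-2}$.

In case (b), we have $w_a\le\Lg n$ and $\Lambda\ge n^kp^{e+1}$. If the second highest level is at least $\sqrt p$, take a path through all four terminals that ends at the two of lowest level. The interior terminals satisfy $s_*\|x_a\|_\infty^2\le\Lg p^{3/2}\le\Lg n$, so \eqref{eq:paths} gives the claim. Otherwise make each terminal a path of its own. For the three lower terminals use the bound $\|x_a\|_1^2\le\Lg s_ap\le\Lg n$, and for $a_*$ use $q\|x_{a_*}\|_2^2\le\Lg pn$.
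\end{proof}

\subsection{Proof of Proposition \ref{prop:mono}}

\noindent\textbf{Step 1: Reduction to Gaussian diagrams.}
In this step $n$ denotes the batch size. Let $\cS$ be the average of $\cH_j(X_i)$ over a batch. We claim that every seminorm $\mathsf N$ on tensors of order $j$ satisfies
\begin{equation}\label{eq:dom}
\E\,\mathsf N(\cS-\E\cS)\le\Lg\ \E\,\mathsf N\Big(\frac1n\sum_i\varepsilon_iG_{1,i}\otimes\cdots\otimes G_{j,i}\Big).
\end{equation}
Symmetrize, and write $X_i=W_iu+Z_i$, where $Z_i$ is standard Gaussian in $u^\perp$ and independent of $W_i$. Then $\cH_j(X_i)$ is the sum over $A\subseteq[j]$ of the tensors $H_{|A|}(W_i)\,u^{\otimes|A|}\otimes\cH^\perp_{j-|A|}(Z_i)$. Here the copies of $u$ occupy the modes in $A$, and $\cH^\perp$ is the Hermite tensor of $u^\perp$. The density of $W_i$ is at most $1+B$ times the Gaussian density, so the scalars $H_{|A|}(W_i)$ can be removed at cost $\Lg$. By \eqref{eq:decouple}, each remaining signed summand is distributed as a constant times a conditional expectation of $\varepsilon G_1\otimes\cdots\otimes G_j$. The conditioning is on $\varepsilon$, on the signs of $\langle u,G_l\rangle$ for $l\in A$, and on the projection of $\sum_{l\notin A}G_l$ onto $u^\perp$. Jensen's inequality gives \eqref{eq:dom}.

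By multilinearity, $\widehat\cU_\Gamma-\theta^ku^{\otimes m}$ is a sum over nonempty $U\subseteq V$. The term for $U$ has centered tensors at the vertices of $U$, and $\theta u^{\otimes d_a}$ at the others. Apply \eqref{eq:dom} at each vertex of $U$ in turn. An edge leaving $U$ produces scalars $\langle u,G_{\kappa,i}\rangle$, which we remove at cost $\Lg$. So the term has expected norm at most $\Lg n^{-|U|}\E\|\cT_{\Gamma[U]}\|$, where $\Gamma[U]$ keeps the legs at $U$ and the $e(U)$ edges inside $U$. This bound factorizes over connected components.

By Lemma~\ref{lem:spec}, it suffices to find a connected $\Gamma$ that has at most two terminals or satisfies (a) or (b) there, and for which
\begin{equation}\label{eq:need}
(|U|+|S|)\,\alpha>e(U)+\min\{\ell(S)+1,\ell(U)\}+\lambda_U
\qquad(S\subseteq U\subseteq V,\ U\ne\emptyset).
\end{equation}
Here $\lambda_V=0$, and $\lambda_U=(r_U-2)_+$ if $U\ne V$ contains $r_U$ terminals.

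Write $e=e_{k,m}$ and $\Delta=\Delta_k$. Since $\alpha_{k,m}<d/2$, we have $m\ge3$ and $(e+1)/k<\alpha<d/2$. The latter gives $\Delta<m-2$. Our diagrams will have $e$ edges, one vertex of degree $d+\Delta$, and all other degrees equal to $d$.

\smallskip\noindent\textbf{Step 2: The case $k\le3$.}
Give vertex $a$ the number $\ell_a$ of legs from \eqref{eq:alpha}. For $U=V$, condition \eqref{eq:need} then says exactly that $\alpha>\alpha_{k,m}$.

For $k=1$, add $(d-m)/2$ loops. There is no proper $U$.

For $k=2$, add $d-\ell_2$ parallel edges, and $o=\lfloor\Delta/2\rfloor$ loops at vertex $1$. The degrees are correct because $\Delta\equiv m\pmod2$. For a single vertex, \eqref{eq:need} follows from $\alpha>o+1$ and $2\alpha>o+\ell_1$. Both hold, since $2\alpha>e+1\ge\ell_1+o+1$ and $\ell_1\ge o+1$.

For $k=3$, join vertices $a$ and $b$ by $(d-m)/2+\ell_c$ edges, where $c$ is the third vertex. We call this diagram the \emph{triangle}. Each multiplicity lies in $[1,d/2]$, each $\ell_a\le d/2$, and $3\alpha>e+1\ge d+1$. For $|U|=1$, condition \eqref{eq:need} follows from $\alpha>1$ and $2\alpha>d/2$. For $|U|=2$ and $S=\emptyset$, it follows from $2\alpha>d/2+1$. For $|U|=2$ and $S\ne\emptyset$, it follows from $e(U)+\ell(U)=(d+m)/2<3\alpha$.

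\smallskip\noindent\textbf{Step 3: The diagrams for $k\ge4$.}
Let $\partial U$ be the number of legs at $U$ plus the number of edges leaving $U$. If $d\ne4$, start from the triangle. If $d=4$, so that $m=4$, start from the complete graph $K_4$ with one leg at each vertex. Both diagrams are loopless and satisfy
\begin{equation}\label{eq:cut}
\partial U\ge m\quad\text{for all }U\ne\emptyset .
\end{equation}
They satisfy conditions (a) and (b) of Lemma~\ref{lem:spec}, respectively. We enlarge them by two operations that keep these properties.

\emph{Adding one vertex.} Do this once, at the start, if the parity of $k$ requires it. Add a vertex $z$, choose $(d+\Delta)/2$ edges, and replace each chosen edge $ab$ by $az$ and $zb$. Then \eqref{eq:cut} persists, because $\partial\{z\}\ge d$ and every old boundary edge yields a new one.

The triangle has at least $d$ edges, and $(d+\Delta)/2\le d-2$. Indeed, either $d\ge6$ is even and $\Delta=0$, or $d,m,\Delta$ are odd and $\Delta\le m-4$. So we can leave two edges of a three-cycle untouched, which preserves (a). In $K_4$ choose two disjoint edges. Any two vertices of $K_4$ are the ends of a Hamiltonian path that uses at most one of them, which preserves (b).

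\emph{Adding two vertices.} Divide the $d$ half-edges of a terminal into three groups, of sizes $g_1,g_2,g_3$ as equal as possible, with all its legs in a largest group. Make each group a vertex, and join groups $a$ and $b$ by $g_c$ new edges, where $c$ is the third group. All three new vertices have degree $d$.

If $d\ne4$, put the two half-edges of the cycle from (a) into the other two groups, one in each. If $d=4$, the three non-leg half-edges already lie in different groups. In both cases the required cycle or paths can be rerouted through the new terminal.

To check \eqref{eq:cut}, suppose that $U$ separates the three new vertices. Move the one that is alone on its side to the other side. This does not increase $\partial U$, since $g_a\le g_b+g_c$. The result is a nonempty vertex set of the old diagram, unless $U$ was a single vertex, in which case $\partial U=d$. Repeat this operation until there are $k$ vertices.

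\smallskip\noindent\textbf{Step 4: Verification for $k\ge4$.}
Every vertex has fewer than $\alpha$ legs. For $d=4$ this is clear; moreover $\alpha>7/4$ by \eqref{eq:s0}, so $n\ge p^{3/2}$. For $d\notin\{4,7\}$, \eqref{eq:s0} gives $\alpha>(3d+2)/8\ge\lceil d/3\rceil$. For $d=7$ we have $\alpha>(e+1)/k\ge3$, because $\Delta_4\ge1$. It is therefore enough to prove $|U|\alpha>e(U)+1+\lambda_U$.

We have $2e(U)\le d|U|+\Delta-\partial U$ and
\[
2|U|\alpha>|U|\,\frac{2(e+1)}k=d|U|-\frac{|U|}k(m-2-\Delta)\ge d|U|+\Delta-m+2 .
\]
So it remains to show that $\partial U\ge m+2\lambda_U$. If $\lambda_U=0$, this is \eqref{eq:cut}. If $U\ne V$, then
\[
\partial U=\partial(V\setminus U)+2\ell(U)-m\ge2\ell(U).
\]
For $d\ne4$, $\lambda_U>0$ means $\lambda_U=1$ and $\ell(U)=m$, and $2m\ge m+2$. For $d=4$, $\lambda_U>0$ gives $2\ell(U)=2r_U=m+2\lambda_U$. \qed

\subsection{Proof of Proposition \ref{prop:trunc}}

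We first show that a test which only rarely notices the signal can be turned into a reliable one.

\begin{lemma}[Amplification]\label{lem:amp}
Let $\eta,C_0>0$ and $2\le N\le p^{d/2}$. Suppose that a polynomial-time test $\phi$ has negligible $Q^{\otimes N}(\phi=1)$, and that $\inf_uP_{u,1}^{\otimes N}(\phi=1)\ge p^{-C_0}$ for all large $p$. Then some polynomial-time test that uses $N\lceil p^\eta\rceil\lceil\log p\rceil$ observations has both error probabilities tending to zero, uniformly in $u$.
\end{lemma}

\begin{proof}
Put $M=\lceil p^\eta\rceil$ and $\epsilon=1/N$. Given an $N\times M$ array of observations, a \emph{trial} runs $\phi$ on $N$ independently chosen inputs. The $i$-th input is a fresh draw from $Q$ with probability $\epsilon$, and otherwise a uniformly chosen entry of row $i$. We use $\lceil\log p\rceil$ arrays, perform polynomially many trials on each, and output $1$ if any trial does. Under $Q$ the error is negligible, by a union bound.

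Let the data come from $P=P_{u,1}$, and let $F$ be the probability that a trial outputs $1$, given the array. It suffices to prove
\begin{equation}\label{eq:logF}
\E\log(1/F)\le C\log p .
\end{equation}
Indeed, Markov's inequality then gives $F\ge p^{-2C}$ with probability at least $1/2$, so $p^{2C+1}$ trials per array are enough.

\smallskip\noindent\textbf{Step 1: One row.}
Let $K=4+2d/\eta$, and let $Y_1,\ldots,Y_M\sim P$ be independent. For bounded $f>0$ put $Af=(1-\epsilon)M^{-1}\sum_jf(Y_j)+\epsilon\,\E_Qf$. We claim that
\begin{equation}\label{eq:rev}
\E\log Af\ge K\log\E_Pf^{1/K}+\log(1-\epsilon).
\end{equation}
By scaling, let $f=r^K$ with $\E_Pr=1$. Put
\[
\tau=M^{1/4},\qquad\bar r=\min(r,\tau),\qquad\beta=\E_P(r-\tau)_+,\qquad v=\Var_P\bar r\le\tau,\qquad a=\epsilon\,\E_Qf .
\]
We have $(1+B)\E_Qf\ge\E_Pf\ge\max\{1,\tau^{K-1}\beta\}$. By the choice of $K$, this gives $a\ge K\beta$ and $a\ge\epsilon/(1+B)$. If $a\ge1$, the claim is immediate.

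Otherwise $\beta<1/4$. The average $Z=M^{-1}\sum_j\bar r(Y_j)^2$ then has mean $\mu=(1-\beta)^2+v\ge1/2$ and variance at most $4\tau^2v/M$. By Jensen's inequality, $\log Af\ge\log(1-\epsilon)+\psi(Z)$, where $\psi(z)=\log(z^{K/2}+a)$. For all $z\ge0$,
\[
\psi(z)\ge\psi(\mu)+\psi'(\mu)(z-\mu)-C(z-\mu)^2\log p .
\]
For $z\ge1/4$ this follows from $\psi''\ge-4K^2$ on $[1/4,\infty)$. For $z<1/4$ it follows from $\psi(z)\ge\log a\ge-C\log p$, $\psi(\mu)\le C\mu^2$ and $(z-\mu)^2\ge\mu^2/4$. Finally,
\[
\mu^{K/2}+a\ge1+\tfrac K2(v-2\beta)+K\beta\ge1+v .
\]
Hence $\E\psi(Z)\ge v/(1+\tau)-C\tau^2v\log p/M\ge0$, which proves \eqref{eq:rev}.

\smallskip\noindent\textbf{Step 2: Tensorization.}
Let $f(x_1,\ldots,x_N)$ be the probability that $\phi$ outputs $1$, plus a positive constant that we later let decrease to zero. Let $A_i$ be the operator $A$ for row $i$, acting on $x_i$, and put $f_1(x_1)=A_2\cdots A_Nf$. By \eqref{eq:rev} for the first row, and the convexity of $y\mapsto\log\E_Pe^{y}$,
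\[
\E\log A_1f_1\ge K\log\int\exp\big(K^{-1}\E\log f_1(x_1)\big)\,dP(x_1)+\log(1-\epsilon).
\]
Induction on the number of rows gives $\E\log A_1\cdots A_Nf\ge K\log\E_{P^{\otimes N}}f^{1/K}+N\log(1-\epsilon)$. In the limit we get $\E\log F\ge-KC_0\log p-2$, which is \eqref{eq:logF}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trunc}]
Choose a rational $\eta>0$ with $\alpha+4\eta<d/2$. Put $M=\lceil p^\eta\rceil$ and $J=\lceil4d/\eta\rceil$. By equivariance, the norm in the proposition does not depend on $u$. Suppose that its supremum over $\theta$ is at least $8\zeta>0$ for all large $p$. We construct a test to which Lemma~\ref{lem:amp} applies, with $N=nM$. This contradicts Assumption~\ref{ass}.

\smallskip\noindent\textbf{Step 1: The test.}
Arrange the data in an $n\times M$ array, and let $\mu_i$ be the empirical measure of row $i$. For complex $z$ define
\[
\cY(z)=\int\cF\ d\bigotimes_{i\le n}\big((1-z)Q+z\mu_i\big)=\sum_{k=0}^nz^k\cY_k,
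\qquad
\cR(\theta)=\cY(\theta)-\sum_{k\le J}\theta^k\cY_k .
\]
For $\theta\in[0,1]$, $\cY(\theta)$ is the mean output of the estimator on inputs that we can sample. Expanding $\bigotimes_i(Q+z(\mu_i-Q))$ shows that $\cY_k$ is a signed sum of $2^k\binom nk$ such means. Hence $\|\cR(\theta)\|_F\le p^C$. By Hoeffding's inequality, polynomially many calls to the estimator approximate $\cR(\theta)$ within $\zeta/2$ in Frobenius norm, except with negligible probability. The test draws $\theta$ uniformly from $[0,1]$, and outputs $1$ if this approximation has Frobenius norm above $\zeta$.

\smallskip\noindent\textbf{Step 2: The null hypothesis.}
Fix $q\ge2$. For a complex number $a$ and a centered complex variable $W$,
\[
\E|a+W|^q-|a|^q\asymp_q|a|^{q-2}\E|W|^2+\E|W|^q .
\]
Indeed, the first-order Taylor remainder of $|\cdot|^q$ at $a$ is comparable to $|a|^{q-2}|w|^2+|w|^q$. By the Marcinkiewicz--Zygmund inequality, averaging $M$ independent copies of $W$ multiplies its $L^2$ and $L^q$ norms by at most $C_qM^{-1/2}$. So there is $c_q>0$ such that, for $|z|\le c_q\sqrt M$, the map
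\[
f\mapsto\E_Qf+z\int(f-\E_Qf)\,d\mu_1
\]
is a contraction from $L^q(Q)$ to $L^q(Q^{\otimes M})$.

Apply this to one coordinate after another, using Fubini's theorem. Every entry of $\cY(z)$ then has $L^q$ norm at most $p^d$ for such $z$. By Cauchy's integral formula, every entry of $\cY_k$ has $L^q$ norm at most $p^d(c_q\sqrt M)^{-k}$. Summing over $k>J$ gives
\[
\big(\E\|\cR(\theta)\|_F^q\big)^{1/q}\le2p^{3d/2}(c_q\sqrt M)^{-J-1}\le C_q/p .
\]
Since $q$ is arbitrary, the test outputs $1$ with negligible probability.

\smallskip\noindent\textbf{Step 3: The alternative.}
Under $P_{u,1}$ the rows are independent, and $(1-\theta)Q+\theta\mu_i$ has mean $P_{u,\theta}$. Therefore $\E\cY(\theta)=\Phi_u(\theta)$ and $\E\cY_k=\Phi_{u,k}$, so $\E\cR(\theta)$ is the remainder in the proposition. It is $p^C$-Lipschitz on $[0,1]$, because $\E|h(g)|\le2$ gives $\|\Phi_u'\|_F\le2np^d$ and $\|\Phi_{u,k}\|_F\le(2n)^kp^d$. Thus $\|\E\cR(\theta)\|_F\ge4\zeta$ on an interval of length $p^{-C}$. Since $\|\cR(\theta)\|_F\le p^C$, for such $\theta$ we have $\|\cR(\theta)\|_F\ge2\zeta$ with probability at least $p^{-C}$. The test therefore outputs $1$ with probability at least $p^{-C_0}$, for some $C_0$ independent of $u$.
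\end{proof}

\subsection{Proof of Proposition \ref{prop:coef}}\label{app:coef}

Expand $\prod_{a\le k}h(\langle u,X_a\rangle)$ into the terms $\prod_a(b_{d_a}/d_a!)H_{d_a}(\langle u,X_a\rangle)$. Let $\chi_u$ be the sum of the terms of total degree greater than $D$. Hermite orthogonality gives $|\E_{Q^{\otimes k}}\chi_u\chi_{u'}|\le C|\langle u,u'\rangle|^D$. Since $\|\Psi_m\|_F\le1$,
\[
\E_{Q^{\otimes k}}\big\|\E_u[\chi_u\Psi_m(u)]\big\|_F^2\le C\,\E_{u,u'}|\langle u,u'\rangle|^D\le C_Dp^{-D/2}.
\]
These terms contribute at most $C_Dn^kp^{d-D/4}$ to $|a_{k,m}|$. This tends to zero for a large constant $D$.

Finitely many degree sequences $(d_1,\ldots,d_k)$ with all $b_{d_a}\ne0$ remain. Fix one. If $m+\sum_ad_a$ is odd, the average over $u$ vanishes. Otherwise $\sum_ad_a=2e+m$ with $e\ge e_{k,m}$. Let $I_1,\ldots,I_k$ be disjoint subsets of $[n]$ of size $\lfloor n/k\rfloor$. By the symmetry of $\cF$, the contribution to $a_{k,m}$ is a bounded multiple of $\E_{Q^{\otimes n}}\langle\cF,\mathcal D\rangle$, where
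\[
\mathcal D=\sum_{i_1\in I_1,\ldots,i_k\in I_k}\E_u\Big[\Psi_m(u)\prod_{a\le k}\big\langle\cH_{d_a}(X_{i_a}),u^{\otimes d_a}\big\rangle\Big].
\]

We bound $\E\|\mathcal D\|_*$. By \eqref{eq:decouple} and Jensen's inequality, each Hermite tensor may be replaced by a product of independent Gaussian vectors, at constant cost. The tensor $\E_uu^{\otimes2(e+m)}$ is the sum over all pairings of its modes of products of identity matrices, multiplied by a positive scalar that is at most $p^{-(e+m)}$. A pairing that joins two copies of $u$ in $\Psi_m(u)$ contributes zero, because $\Pi_a\Pi_b=0$ for $a\ne b$.

Every other pairing defines a diagram $\Gamma$ with $k$ vertices, $e$ edges and $m$ legs. Its term is distributed as $\cT_\Gamma$, for sample size $\lfloor n/k\rfloor$, with projections applied to the modes and unit vectors appended. These operations do not increase the nuclear norm. Let $s$ attain the maximum in \eqref{eq:alpha}, and let $S$ consist of the $s$ vertices with the most legs. Then $\ell(S)\ge\ell_1+\cdots+\ell_s$, so $e+c(S)\ge(k+s)\alpha_{k,m}$. Lemma~\ref{lem:nuc} gives
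\[
\E\|\mathcal D\|_*\le C\big(n/p^{\alpha_{k,m}}\big)^{(k+s)/2}\le p^{-\delta}.
\]

The tensor $\mathcal D$ is a Gaussian polynomial of bounded degree. Also $\|\cF\|\le p^d$ and $\E\|\cF\|=O(1)$. H\"older's inequality and hypercontractivity give
\[
|\E\langle\cF,\mathcal D\rangle|\le\big(\E\|\cF\|^{q/(q-1)}\big)^{1-1/q}\big(\E\|\mathcal D\|_*^q\big)^{1/q}\le C_q\,p^{d/q-\delta}.
\]
Taking $q>d/\delta$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\noindent\textbf{Part (a).}
Let $g=\sum c_{k,m}\theta^kt^m$ be a best approximation in $\mathcal P_\alpha$. Let $\widehat\cU_{k,m}$ be the estimator of Proposition~\ref{prop:mono}, with $\widehat\cU_{0,0}=1$, and put
\[
\widehat\cK=b_d\sum_{k,m}c_{k,m}\Sym\big(\widehat\cU_{k,m}\otimes I_p^{\otimes(d-m)/2}\big).
\]
Neither symmetrization nor tensoring with $I_p$ increases the spectral norm. So $\widehat\cK$ is within $O(p^{-\delta})$ of $b_d\sum c_{k,m}\theta^k\cE_m(u)$ in expected norm, uniformly in $u$ and $\theta$. The claim follows from \eqref{eq:banach}.

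\smallskip\noindent\textbf{Part (b).}
Take a polynomial-time estimator with $\limsup_p\Risk_p=R<\infty$. Apply a random permutation and a Haar orthogonal matrix to its input, and undo the orthogonal matrix on its output. Symmetrize the output, and replace it by zero if its Frobenius norm exceeds $p^d$. In that case its spectral norm exceeded $p^{d/2}$, so none of these changes increases the risk. The estimator is now regular. Since $0\in\Theta$, we also have $\E_{Q^{\otimes n}}\|\cF\|=O(1)$.

The form of $\Phi_u(\theta)$ is invariant under the orthogonal maps that fix $u$. Hence $\Phi_u(\theta)=\sum_mc_m(\theta)\cE_m(u)$, with coefficients that do not depend on $u$. Jensen's inequality and \eqref{eq:banach} give
\begin{equation}\label{eq:bias}
\sup_{\theta\in\Theta,\,|t|\le1}\Big|b_d\theta t^d-\sum_mc_m(\theta)t^m\Big|\le R+o(1).
\end{equation}
In particular the $c_m$ are uniformly bounded on $\Theta$.

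Next consider $\E_u\langle\cE_{m'}(u),\Psi_m(u)\rangle$. Each $\Pi_au$ is orthogonal to all other factors of $\Psi_m(u)$, so it must be paired with a copy of $u$ in $\cE_{m'}(u)$. The expectation is therefore zero if $m'<m$. If $m'>m$, two of the basis vectors are also paired with $u$, and the expectation is $O(1/p)$. If $m'=m$, it is a positive constant times $\E\prod_{a\le m}\|\Pi_au\|_2^2$, and it tends to some $\gamma_m>0$. Thus, uniformly on $\Theta$,
\[
c_m(\theta)=\gamma_m^{-1}\,\E_u\langle\Phi_u(\theta),\Psi_m(u)\rangle+o(1).
\]
By Proposition~\ref{prop:trunc}, along a subsequence of $p$ this equals $\gamma_m^{-1}\sum_{k\le J}a_{k,m}\theta^k+o(1)$.

For $m\ge1$ we have $a_{0,m}=0$, because $\Phi_{u,0}$ does not depend on $u$ and $\E_u\Psi_m(u)=0$. By Proposition~\ref{prop:coef}, the terms with $k\ge1$ and $\alpha_{k,m}>\alpha$ tend to zero. Hence $\sum_mc_m(\theta)t^m$ is uniformly within $o(1)$ of a polynomial allowed in the definition of $\rho(\alpha+,\Theta)$. By \eqref{eq:bias}, $R\ge\rho(\alpha+,\Theta)$. \qed

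\subsection{Proof of Theorem \ref{thm:known} and Corollary \ref{cor}}

Evaluating \eqref{eq:alpha} at $m=d$ gives the following.
\begin{itemize}
\item $\alpha_{1,d}=d/2$.
\item $\alpha_{2,d}=\max\{(d+1)/3,\,3d/8\}$ for even $d$. For odd $d$, the term $s=1$ gives $\alpha_{2,d}\ge(d+2)/3$.
\item $\alpha_{3,d}=(4d+5)/12$ if $d\equiv1\pmod3$, attained at $s=1$. Otherwise $\alpha_{3,d}=(d+1)/3$.
\item $\alpha_{k,d}\ge(3d+2)/8\ge\alpha_{3,d}$ for $k\ge4$, by \eqref{eq:s0}.
\end{itemize}
Since $3d/8\ge(4d+5)/12$ for $d\ge10$, we obtain $\min_k\alpha_{k,d}=\alpha_d^*$.

If $\alpha>\alpha_d^*$, then $\mathcal P_\alpha$ contains some $\theta^kt^d$ with $k\ge1$, which equals $\theta t^d$ for $\theta\in\{0,1\}$. If $\alpha<\alpha_d^*$, all allowed monomials have degree less than $d$ in $t$. A monic polynomial of degree $d$ has supremum norm at least $2^{1-d}$ on $[-1,1]$. Theorem~\ref{thm:known} now follows from Theorem~\ref{thm:main}.

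For Corollary~\ref{cor}(a), compare the coefficients of $t^d$. We have $\rho=0$ if and only if $\theta$ agrees on $\Theta$ with a linear combination of the powers $\theta^k$ for which $\alpha_{k,d}<\alpha$. All these powers have $k\ge2$. By Descartes' rule of signs, a nonzero polynomial with $j$ monomials has at most $j-1$ positive roots. So at least $r$ powers are needed. The same rule shows that any $r$ powers are linearly independent on $r$ positive points, so $r$ powers suffice.

For $d=3$, only $m=3$ and odd $k\ge3$ can give $\alpha_{k,m}<3/2$, and then $\alpha_{k,3}=3/2-1/(2k)$. This gives the last statement of (a). It also shows that $\rho(\alpha,[0,1])/|b_3|$ is the least supremum norm on $[-1,1]$ of an odd polynomial of degree at most $K$ with derivative $1$ at zero. Bernstein's inequality bounds this from below by $1/K$. The Chebyshev polynomial of degree $K$, multiplied by $\pm1/K$, attains the bound. \qed

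\end{document}
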